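# False modes in Bayesian ROC surface estimation under verification bias

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under trinormality, the Receiver Operating Characteristic (ROC) surface can be estimated from a rank-based posterior, computed by a Gibbs sampler that imputes the unverified labels. We show that consistency of this posterior does not carry over to the output of the sampler, even when the model is correct. Suppose that the most severe class has the largest latent variance, and that verification follows a sufficiently selective threshold or probit rule. Then the posterior has a false mode on which the volume under the surface (VUS) is at most $1/2+\varepsilon$, whatever the true VUS may be. Any posterior-preserving sampler that updates the prevalences by the usual Dirichlet step, once started in this mode, stays there for a time exponential in the sample size. For suitable parameters with true VUS above $1-\varepsilon$, the same happens with an arbitrarily small fraction of labels missing. With no labels missing, bottlenecks within compact parameter sets are at worst polynomial.

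**Key words**: ROC surface; Verification bias; Trinormal model; Rank likelihood; Mixing time.

## 1 Introduction

A marker for a disease with two stages has to separate three ordered classes. Its accuracy is described by the ROC surface and summarized by the VUS, the probability that three subjects, one from each class, are ranked correctly (Mossman, 1999). Often the true class is established mainly for subjects with high marker values, which causes verification bias.

Zhu and Ghosal (2018) treated this problem by extending the two-class methods of Gu and Ghosal (2009) and Gu et al. (2014). They assume that an unknown increasing transformation makes the three classes normal, and they use only ranks and labels. Their theorem asserts posterior consistency at almost every parameter. The estimate they report, however, is an average over Gibbs iterations from a freely chosen initial value. The natural strengthening of their theorem is that this average is consistent after polynomially many iterations, wherever the chain starts. We prove that this is false for the exact Gibbs sampler, and for every posterior-preserving sampler that shares its prevalence step.

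Slow mixing of rank likelihood samplers has been noticed before. Kalaitzis and Silva (2013) traced it to the tight truncation of the latent scores and proposed updating them jointly. Such a remedy does not affect our lower bound. Ascolani and Zanella (2023) derived fast mixing of Gibbs samplers from posterior asymptotics, assuming a warm start. The closest negative result is that of Jin et al. (2016), who found bad local maxima of the likelihood of a correctly specified mixture of three well-separated normals; see also Chen et al. (2020). Those maxima assign components to the wrong clusters of unlabeled data. Here a positive fraction of every class is labeled, and no separation is needed. We know of no earlier exponential lower bound for a rank-based ROC posterior.

We give two constructions. Theorem 2.6 covers every true parameter for which the most severe class has the largest variance, provided the verification cut-off is high enough and verification below it is rare enough. Theorem 2.7 allows an arbitrarily small fraction of missing labels, at specially chosen parameters. That fraction cannot be reduced to zero, by Theorem 2.1.

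The mechanism is as follows. Above the cut-off, the data show how the log odds of two classes change with rank. A second trinormal model, in which these two classes have almost the same mean, reproduces the log odds to third order. It gives both classes a much smaller prevalence, and the third class absorbs the unverified subjects left over. Models with certain intermediate prevalences cannot match the third derivative, so they form a barrier.

Section 2 describes the method and states the results. Section 3 gives examples and limitations. All proofs are in the appendix.

## 2 Methodology

### 2.1 The rank-based posterior

#### 2.1.1 Notation

Subject $i\le N$ has class $D_i\in\{0,1,2\}$ and latent score $Q_i$, an unknown increasing function of the marker. The label $L_i$ equals $D_i$ if the subject is verified and $3$ otherwise. After sorting by score, these vectors are written $\tilde D,\tilde Q,\tilde L$. The data used are $\tilde L$.

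We write $\phi_{(m,s)}$ for the $\mathrm N(m,s^2)$ density, $\Phi$ for the standard normal distribution function, and $\bar\Phi=1-\Phi$. The set of parameters within Euclidean distance $t$ of a set $A$ is $A^t$.

#### 2.1.2 Model

The parameter space $\Theta$ consists of all $\theta=(\lambda,\mu_1,\sigma_1,\mu_2,\sigma_2)$ with $\lambda=(\lambda_0,\lambda_1,\lambda_2)$ in the open simplex, $\mu_1<0<\mu_2$ and $\sigma_1,\sigma_2>0$. Put $(m_0,m_1,m_2)=(\mu_1,0,\mu_2)$ and $(s_0,s_1,s_2)=(\sigma_1,1,\sigma_2)$. The pairs $(D_i,Q_i)$ are i.i.d., with class densities and tail masses
$$f_{\theta,k}(q)=\lambda_k\phi_{(m_k,s_k)}(q),\qquad T_{\theta,k}(q)=\int_q^\infty f_{\theta,k}.$$
At the true value $\theta^*$ we write $f_k$, $T_k$ and $f=\sum_kf_k$.

Let $p_1,p_2\in(0,1)$, and let $q_*$ be the $p_1$-quantile of $f$. We consider the two verification models of Zhu and Ghosal (2018).

* **Threshold** (Alonzo and Pepe, 2005). Subjects of rank above $p_1N$ are verified, and the others are verified independently with probability $p_2$. We put $g(q)=1$ for $q>q_*$ and $g(q)=p_2$ otherwise.
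* **Probit.** Subjects are verified independently with probability $g(Q_i)$, where $g(q)=\Phi((q-q_*)/p_2)$.

In both models $p_1$ locates the cut-off and a small $p_2$ makes it sharp. The true law is denoted by $P_*$.

#### 2.1.3 Prior distribution

We use the prior $\pi$ of Zhu and Ghosal (2018). It is the product of a fixed $\mathrm{Dir}(\alpha_0,\alpha_1,\alpha_2)$ distribution for $\lambda$ and the improper density $\sigma_1^{-1}\sigma_2^{-1}$.

#### 2.1.4 Posterior distribution

The posterior $\Pi$ of the state $(\theta,\tilde Q,\tilde D)$ has density proportional to
$$\pi(\theta)\prod_{i=1}^Nf_{\theta,\tilde D_i}(\tilde Q_i)\;\mathbf 1\{\tilde Q_1<\dots<\tilde Q_N\}\;\mathbf 1\{\tilde D_i=\tilde L_i\text{ whenever }\tilde L_i\ne3\}.\tag{1}$$
We also write $\Pi$ for its marginal on $\Theta$. Let $n_k=\#\{i:\tilde D_i=k\}$. A *Gibbs-type sampler* alternates two steps.

1. Apply any Markov kernel that preserves $\Pi$ and leaves $\lambda$ unchanged.
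2. Draw $\lambda$ from $\mathrm{Dir}(\alpha_0+n_0,\alpha_1+n_1,\alpha_2+n_2)$.

The ordinary Gibbs sampler is of this type. So is the ideal sampler that draws all scores, labels, means and variances jointly and exactly in Step 1.

**Remark.** The variance update printed in Zhu and Ghosal (2018) centers the sum of squares at the sample mean, so it is not exactly a full conditional of (1). Our results apply to their algorithm with the exact full conditional in that step.

### 2.2 Case without verification bias

With complete labels, a compact region contains no exponentially narrow bottleneck, whatever the data.

**Theorem 2.1.** *For every compact $\mathcal K\subset\Theta$ there are $C$ and $N_0$ with the following property. Suppose that $N\ge N_0$, all labels are observed, and all three classes occur. Then every Borel set $A\subset\mathcal K$ with $\Pi(A)\le\Pi(\mathcal K)/2$ satisfies*
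$$\Pi(A^{C/N}\setminus A)\ge\tfrac12N^{-4}\,\Pi(A).\tag{2}$$
*If (1) is not integrable, this holds for the unnormalized measure.*

### 2.3 Case with verification bias

#### 2.3.1 Notation

We name the classes $d$, $r$ and $u$. Just above the cut-off, $d$ is dominant, $r$ is rare, and $u$ is rarer still. On the standardized scale $z=(q-m_d)/s_d$,
$$\log\frac{f_{\theta,d}}{f_{\theta,r}}=a_0+a_1z+\frac{a_2z^2}{2},\qquad a_1=\frac{s_d(m_d-m_r)}{s_r^2},\quad a_2=\frac{s_d^2}{s_r^2}-1.$$
On this scale class $r$ is $\mathrm N(-a_1/(1+a_2),\,1/(1+a_2))$. Let $x$ be the standardized value of $q_*$ under $\theta^*$. We let $x\to\infty$ in two settings.

* **(A)** $\theta^*$ is fixed, $\sigma_2^*\ge\max(\sigma_1^*,1)$, and $p_1\to1$. Take $(d,r,u)=(2,0,1)$ if $\sigma_1^*>1$, and $(2,1,0)$ otherwise.
* **(B)** $p_1<1/2$ and $\gamma>0$ are fixed, $\sigma_1^*=\sigma_2^*=1$, $\mu_1^*=-\gamma$ and $\mu_2^*=\mu\ge2x$. Choose $\lambda_0^*=\lambda_1^*$ so that $q_*=x$; their common value tends to $p_1/2$. Take $(d,r,u)=(1,0,2)$.

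In both settings $r<d$, and the true coefficients $a_0^*$, $a_1^*>0$ and $a_2^*\ge0$ are constants.

Put $\tau=\lambda_d^*\bar\Phi(x)$. For $\theta$ with $\lambda_d>\tau$, define $y=y(\theta)$, $z_y(t)$ and $\chi(t)$ by
$$\lambda_d\bar\Phi(y)=\tau,\qquad\bar\Phi(z_y(t))=e^{-t}\bar\Phi(y),\qquad\chi(t)=a_0+a_1z_y(t)+\tfrac12a_2z_y(t)^2.\tag{3}$$
In the coordinate $t$, class $d$ has density $\tau e^{-t}$ and class $r$ has density $\tau e^{-t-\chi(t)}$. The truth has $y=x$, and we call its function $\chi_*$. Set
$$b=a_2^*+\frac{a_1^*}{x},\qquad\zeta=\Big(\frac{2bx^3}{3a_1^*}\Big)^{1/4},\qquad\Delta=b\zeta^{-6},\qquad\delta=\tau e^{-\chi_*(0)}.$$
As $x\to\infty$,
$$\zeta\to\infty,\qquad\zeta=o(x),\qquad x^{-5}\ll\Delta\ll1,\qquad e^{-Cx^2}\le\delta\le\tau\le e^{-x^2/2}.\tag{4}$$

Next we define a divergence. Let $\mathrm{kl}(v,w)=v\log(v/w)-v+w$. For an increasing, piecewise $C^1$ bijection $h$ of $\mathbb R$, put $f_k^h=(f_{\theta,k}\circ h)h'$, $f^h=\sum_kf_k^h$ and
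$$K(\theta,h)=\int g\sum_k\mathrm{kl}(f_k,f_k^h)+\int(1-g)\,\mathrm{kl}(f,f^h).$$
Call $(\theta,h)$ *admissible* if $\sum_k\int\mathrm{kl}(f_k,f_k^h)$ and $\int h^2f$ are finite.

Let $P_\theta$ be the law under $\theta$ when the subject of rank $i$ is verified independently with a nonrandom probability $\nu_i$. Then (1) is the Bayes posterior for the family $P_\theta$. In the threshold model we take the given probabilities as $\nu_i$.

In the probit model, let $g_i$ be the value of $g$ at the $i/(N+1)$-quantile of $f$. By the Glivenko–Cantelli theorem and uniform continuity, there are $\epsilon_N\downarrow0$ such that $\max_i|g(\tilde Q_i)-g_i|\le\epsilon_N$ with $P_*$-probability tending to one. Take $\nu_i=(g_i+\epsilon_N)/(1+2\epsilon_N)$. In either model, with $P_*$-probability tending to one, every verification pattern $V\in\{0,1\}^N$ satisfies
$$P_*(V\mid\tilde Q,\tilde D)\le e^{o(N)}\prod_i\nu_i^{V_i}(1-\nu_i)^{1-V_i}.\tag{5}$$

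Finally, let $\rho(\theta)=\max_{j,k}\max\{1/\lambda_k,\ s_k/s_j,\ |m_k-m_j|/s_j\}$.

#### 2.3.2 Lemmas

The first lemma gives the false fit and the barrier around it.

**Lemma 2.2.** *There is an absolute constant $\kappa>0$ such that the following hold in (A) and (B) as $x\to\infty$.*

*(a) Some function $\chi$ of the form (3), with $y=\zeta$, $a_1\sim8b/(3\zeta)$ and $a_2\sim b$, satisfies $\chi(0)=\chi_*(0)$ and*
$$\sup_{t\ge-1}\frac{|\chi(t)-\chi_*(t)|}{(2+t)^4}=o(\Delta).$$

*(b) Let $x$ be large. Suppose that $\zeta/4\le y\le4\zeta$, and that $|\chi-\chi_*|\le\kappa\Delta$ at four points of $[0,9]$ lying at least $1/2$ apart. Then*
$$\zeta/2<y<2\zeta,\qquad b/\zeta<a_1<4b/\zeta,\qquad a_2>0.\tag{6}$$

The second lemma extends this fit to all three classes and all scores.

**Lemma 2.3.** *Fix $\epsilon>0$. Take $x$ large, then $\mu$ large in setting (B), and then $p_2$ small. There is an admissible pair $(\theta^\dagger,h)$ such that $\theta^\dagger\in\Theta$ satisfies (6) and $K(\theta^\dagger,h)<\epsilon\delta\Delta^2$. In (B), also $\mu_2^\dagger>1$.*

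The third adapts the testing argument of Schwartz (1965) to ranks and an improper prior. It holds for all $\theta^*$, $p_1$ and $p_2$.

**Lemma 2.4.** *The posterior is proper with $P_*$-probability tending to one. Let $0<a\le1$, let $(\theta',h)$ be admissible with $K(\theta',h)<a/4$, and let $U$ be a neighborhood of $\theta'$. Suppose that sets $E_N$ of label vectors and $\mathcal B_N$ of states satisfy*
$$P_*(\tilde L\in E_N)\to1,\qquad\sup_\theta P_\theta\{\tilde L\in E_N,\ (\theta,\tilde Q,\tilde D)\in\mathcal B_N\}=O(e^{-aN}).$$
*Then for every large fixed $R$, with $P_*$-probability tending to one,*
$$\Pi(\mathcal B_N\cup\{\rho\ge R\})\le e^{-aN/2}\,\Pi(U).$$

### 2.4 Consistency and false modes

The posterior itself finds the right answer. We need this at every parameter and for the improper prior, so we include a proof.

**Theorem 2.5.** *For every $\theta^*\in\Theta$, either verification model, all $p_1,p_2\in(0,1)$ and all $\varepsilon>0$,*
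$$\Pi\big(|\lambda-\lambda^*|+|\mathrm{VUS}(\theta)-\mathrm{VUS}(\theta^*)|>\varepsilon\big)\to0\quad\text{in }P_*\text{-probability}.$$

Call a fixed open set $A\subset\Theta$ a *false mode* if $\Pi(A)\to0$ in probability and there are $c,t>0$ such that, with $P_*$-probability tending to one:

1. $\Pi(A^t\setminus A)\le e^{-cN}\Pi(A)$;
2. every Gibbs-type sampler started from $\Pi(\cdot\mid\theta\in A)$ keeps $\theta$ in $A$ throughout its first $e^{cN}$ iterations, with probability at least $1-e^{-cN}$.

A false mode forces the worst-case total variation mixing time to be at least $e^{cN}$. The next two theorems are our main results, and both hold for either verification model.

**Theorem 2.6.** *Let $\theta^*\in\Theta$ satisfy $\sigma_2^*\ge\max(\sigma_1^*,1)$, and let $\varepsilon>0$. For every $p_1$ sufficiently close to $1$, and then every sufficiently small $p_2>0$, the posterior has a false mode on which $\mathrm{VUS}\le1/2+\varepsilon$.*

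**Theorem 2.7.** *Let $0<p_1<1/2$ and $\varepsilon>0$. There is $\theta^*\in\Theta$ with equal variances and $\mathrm{VUS}(\theta^*)>1-\varepsilon$ such that, for every sufficiently small $p_2>0$, the posterior has a false mode on which $\mathrm{VUS}\le1/2+\varepsilon$. This mode has compact closure in $\Theta$.*

In Theorem 2.7 the fraction of missing labels is about $p_1$, which may be arbitrarily small. The posterior concentrates near a VUS above $1-\varepsilon$. Yet every average of the VUS over the first $e^{cN}$ iterations of the trapped chain is at most $1/2+\varepsilon$.

## 3 Examples and limitations

Both trinormal simulation settings of Zhu and Ghosal (2018) satisfy the variance condition of Theorem 2.6. They are $(\mu_1,\sigma_1,\mu_2,\sigma_2)=(-1.8,1.5,2,2)$, with VUS $0.671$, and $(-2.3,1,2,1)$, with VUS $0.870$. Their fitted values for the markers CA125 and CA153 satisfy it too.

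The proof of Theorem 2.6 gives the exponent
$$c=(1-p_1)^{\{\sigma_2^*/\max(\sigma_1^*,1)\}^2+o(1)}\qquad(p_1\to1).$$
Theorems 2.5–2.7 remain true if $\sigma_1^{-1}\sigma_2^{-1}$ is replaced by any positive proper density. The proofs use only that the prior charges open sets and integrates $\rho^{-4}$.

The results exclude a general guarantee, but they do not show that the published estimates are wrong. The constructions need extreme designs and say nothing about $(p_1,p_2)=(0.8,0.4)$, the threshold design used in those simulations. The lower bound concerns a bad start, and we do not estimate how often a random start is trapped. Our construction also needs the third class, so it leaves the two-class problem open.

## 4 Appendix

**Proof of Theorem 2.1.** Extend the unnormalized measure (1) to all real $\mu_1,\mu_2$. This changes nothing near $\mathcal K$. Let $\bar Q_k$ and $S_k$ be the mean and centered sum of squares of the scores in class $k$. Use the coordinates $\lambda$ and
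$$t_i=\log(\tilde Q_{i+1}-\tilde Q_i),\qquad l_k=\log s_k,\qquad\xi_k=(\bar Q_k-m_k)/s_k,$$
where $l_1=0$. Including the Jacobian, the density is proportional to
$$\prod_k\lambda_k^{\alpha_k+n_k-1}\exp\Big[\sum_it_i-\sum_k\big\{(n_k-1)l_k+\tfrac12e^{-2l_k}S_k+\tfrac12n_k\xi_k^2\big\}\Big].$$
Here
$$S_k=\frac1{n_k}\sum_{i<j:\ \tilde D_i=\tilde D_j=k}(e^{t_i}+\dots+e^{t_{j-1}})^2.$$
Thus $e^{-2l_k}S_k$ is a nonnegative combination of exponentials of linear functions, and the density is log-concave. This is the logarithmic substitution of geometric programming (Duffin et al., 1967).

Call a state regular if $\max_i|\tilde Q_i|\le N$ and all spacings are at least $e^{-N^2}$. Given $\theta\in\mathcal K$, the scores are independent normals conditioned to increase, an event of probability at least $C^{-N}/N!$. Before conditioning, the probability that they increase and are irregular is at most $CNe^{-N^2/C}$. So for large $N$ the conditional probability of an irregular state is at most $e^{-N}$.

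Let $X$ and $Y$ be the sets of regular states with $\theta\in A$ and $\theta\in\mathcal K$, respectively. On these sets $|t_i|\le N^2$, $|\xi_k|\le CN$ and $\sum_ie^{t_i}\le2N$. Also
$$m_k=\sum_ic_{ki}e^{t_i}+\xi_1-e^{l_k}\xi_k,$$
where the $c_{ki}\in[-1,1]$ depend only on the labels. Move a point of $X$ a fraction $\epsilon=N^{-4}$ of the way toward a point of $Y$. Each $t_i$ changes by at most $2N^{-2}$, so $\theta$ changes by at most $C/N$.

A measure with log-concave density satisfies $\Pi((1-\epsilon)X+\epsilon Y)\ge\Pi(X)^{1-\epsilon}\Pi(Y)^\epsilon$ (Prékopa, 1971). Therefore
$$\Pi(A^{C/N})\ge(1-e^{-N})\,2^{\epsilon}\,\Pi(A)\ge(1+\epsilon/2)\,\Pi(A)$$
for large $N$, which is (2). ∎

**Proof of Lemma 2.2.** The function $z=z_y(t)$ solves
$$\frac{dz}{dt}=\frac{\bar\Phi(z)}{\phi(z)}=\int_0^\infty e^{-zv-v^2/2}\,dv\sim z^{-1}-z^{-3}+3z^{-5}-\cdots.$$
By the integral representation, this asymptotic series may be differentiated term by term. Up to factors $1+O(z^{-2})$, the derivatives with respect to $t$ are as follows.

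| Order | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $z$ | $z^{-1}$ | $-z^{-3}$ | $3z^{-5}$ | $-15z^{-7}$ |
| $z^2/2$ | $1$ | $2z^{-4}$ | $-8z^{-6}$ | $48z^{-8}$ |

As $y\to\infty$, we have $z_y(t)\sim y$ uniformly on $[-1,9]$, and $z_y$ is increasing. Hence, on $[0,9]$,
$$\chi_*'\sim b,\qquad\chi_*''\sim-a_1^*x^{-3}=-\tfrac23b\zeta^{-4}.$$
Moreover $\chi_*'''=O(x^{-5})=o(\Delta)$ on all of $[-1,\infty)$.

For $y\in[\zeta/4,4\zeta]$, write $a_1=bB_1/y$ and $a_2=bB_2$. On $[0,9]$,
$$\chi'=b(B_2+y^{-2}B_1),\qquad\chi''=by^{-4}(2B_2-B_1),\qquad\chi'''=by^{-6}(3B_1-8B_2),\tag{7}$$
where each coefficient of $B_1$ and $B_2$ is correct up to a uniform factor $1+o(1)$.

(a) Take $y=\zeta$, and match the value and first two derivatives of $\chi_*$ at $0$. The linear system for $(B_1,B_2)$ tends to the nonsingular system $B_2=1$, $2B_2-B_1=-2/3$. Thus $B_2\to1$ and $B_1\to8/3$, and (7) gives $\chi'''(0)=o(\Delta)$. The table gives $\chi''''=O(b\zeta^{-8})=o(\Delta)$ on $[-1,\infty)$. So $|(\chi-\chi_*)'''(t)|\le o(\Delta)(2+t)$, and three integrations prove the claim.

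(b) By the mean value theorem for divided differences, each of the first three derivatives of $\chi-\chi_*$ is at most $C\kappa\Delta$ in absolute value somewhere in $[0,9]$, with $C$ absolute. Put $\omega=y/\zeta$. The first two equations of (7) give
$$B_2=1+o(1),\qquad B_1=2+\tfrac23\omega^4+o(1).$$
The third then gives $2|\omega^4-1|\le4^6C\kappa+o(1)$. For a small absolute $\kappa$, this forces $1/2\le\omega^4\le3/2$, and (6) follows. ∎

**Proof of Lemma 2.3.** We put each of the two models on its own standardized scale, absorbing the affine maps into $h$. Write $f_k^\dagger=f_{\theta^\dagger,k}$.

*Classes $d$ and $r$.* Take $\lambda_d^\dagger=\tau/\bar\Phi(\zeta)$, and let class $r$ be determined by the function $\chi$ of Lemma 2.2(a). Then (6) holds. Both prevalences are at most $\exp\{-x^2/2+O(\zeta^2)\}$, so the remaining prevalence $\lambda_u^\dagger$ tends to $1$.

Put $z_-=z_x(-1)$. Put $z_+=\infty$ in (A) and $z_+=\mu/2$ in (B). On $[z_-,z_+]$, define $h$ by $h(z_x(t))=z_\zeta(t)$. There $0<h(z)<z$ and $f_d^h=f_d$.

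On $[-1,\infty)$, the functions $\chi$ and $\chi_*$ increase with bounded derivatives, and they agree at $0$. So $\tau e^{-\chi}$ and $\tau e^{-\chi_*}$ are at most $C\delta$. Since $\mathrm{kl}(v,w)\le\max(v,w)\log^2(v/w)$,
$$\int_{z_-}^{z_+}\mathrm{kl}(f_r,f_r^h)\le C\delta\int_{-1}^\infty e^{-t}(\chi-\chi_*)^2\,dt=o(\delta\Delta^2).\tag{8}$$
Both $f_r$ and $f_r^h$ have mass $O(\delta)$ on this interval.

For the other terms we use $\mathrm{kl}(v,w)\le v\log^+(v/w)+w$. We also use that, wherever $f_j^h=f_j$,
$$\log(f_k/f_k^h)=\log(f_k/f_j)+\log(f_j^\dagger/f_k^\dagger)\circ h.\tag{9}$$

*Class $u$ in (A).* Give it standard deviation $1/x$. Give it mean $-1$ if $u=0$, and half the mean of class $r$ if $u=1$. The three means are then correctly ordered, so $\theta^\dagger\in\Theta$. The mass of $f_u^h$ above $z_-$ is at most $e^{-x^2\zeta^2/8}$, which is $o(\delta\Delta^2)$ by (4).

By (9) with $j=d$, we have $\log^+(f_u/f_u^h)\le Cz^4$ above $z_-$. The choice of $r$ and $u$ gives $f_u\le Ce^{-z/C}f_r$ there. Hence
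$$\int_{z_-}^\infty z^4f_u\le C'e^{-x/C'}\delta=o(\delta\Delta^2).$$
So class $u$ contributes $o(\delta\Delta^2)$ above $z_-$, both in divergence and in mass.

*Class $u=2$ in (B).* Define $w$ by $\lambda_2^\dagger\Phi(w)=\lambda_2^*\Phi(\mu/2)$. As $x\to\infty$, $w\to\Phi^{-1}(1-p_1)>0$. Give class 2 standard deviation $\mu^2$ and mean $h(z_+)+w\mu^2>1$. Then $\theta^\dagger\in\Theta$, and the mass of $f_2^\dagger$ above $h(z_+)$ equals that of $f_2$ above $z_+$. We can therefore extend $h$ continuously above $z_+$ by requiring $f_2^h=f_2$. There
$$\bar\Phi\big((h(z)-\mu_2^\dagger)/\mu^2\big)\ge\tfrac12\bar\Phi(z)\ge\bar\Phi(z+1),$$
so $0<h(z)\le Cz^3$.

Now fix $x$ and let $\mu\to\infty$, allowing constants to depend on $x$.

* On $[z_-,z_+]$, $f_2^h$ has mass at most $1/\mu$ and $f_2$ has mass at most $\bar\Phi(\mu/2)$. By (9) with $j=1$, $\log^+(f_2/f_2^h)\le C+2\log\mu$.
* Above $z_+$, for $k=0,1$, the mass of $f_k^h$ tends to zero because $h(z_+)\to\infty$. By (9) with $j=2$, $\log^+(f_k/f_k^h)\le Cz^6$, and $\int_{z_+}^\infty z^6f_k\to0$.

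All these masses and divergences tend to zero, while $\delta\Delta^2$ stays bounded below. So they are negligible for large $\mu$.

*Scores below $z_-$.* Let $W$ be the true mass below $z_-$, and $W^\dagger$ the mass under $\theta^\dagger$ below $h(z_-)$. The preceding mass bounds give $|W-W^\dagger|=O(\delta)$, and $W\ge\lambda_d^*/2$. Extend $h$ by matching conditional quantiles, so that $f^h=(W^\dagger/W)f$ below $z_-$. Then
$$\int_{-\infty}^{z_-}\mathrm{kl}(f,f^h)=\mathrm{kl}(W,W^\dagger)=O(\delta^2)=o(\delta\Delta^2).$$
On this half-line $\int h^2f<\infty$, because a normal mixture has a second moment. Also
$$\log\frac{f_k}{f_k^h}\le\log\frac W{W^\dagger}+\log\frac{\sum_jf_j^\dagger}{f_k^\dagger}\circ h\le C(1+h^2).$$
Thus $J=\sum_k\int_{-\infty}^{z_-}\mathrm{kl}(f_k,f_k^h)$ is finite, and the pair is admissible.

By the log-sum inequality and the monotonicity of $g$,
$$K(\theta^\dagger,h)\le\sum_k\int_{z_-}^\infty\mathrm{kl}(f_k,f_k^h)+\mathrm{kl}(W,W^\dagger)+g(z_-)J.$$
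By (8) and the bounds after it, the first two terms total less than $\epsilon\delta\Delta^2/2$. Neither $\theta^\dagger$ nor $h$ depends on $p_2$, and $g(z_-)\to0$ as $p_2\to0$. ∎

**Proof of Lemma 2.4.** *Extreme parameters.* Let $E_N'$ consist of the label vectors that can be cut into three consecutive blocks, each containing each of $0,1,2$ at least $c_0N$ times. Since $g>0$, we have $P_*(E_N')\to1$ for some $c_0>0$. We claim that
$$P_\theta(E_N')\le2^N(5\rho^{-1/2})^{c_0N}\qquad\text{if }\rho=\rho(\theta)\ge25.\tag{10}$$
If $\rho=1/\lambda_k$, this is a binomial tail bound. Otherwise $\rho s_j=\max(s_k,|m_k-m_j|)$ for some $j\ne k$. Consider the interval $m_j\pm s_j\sqrt\rho$.

Class $j$ has mass at most $1/\rho$ outside this interval. Class $k$ has mass at most $4\rho^{-1/2}$ inside it, since $\phi_{(m,s)}(q)\le1/\max(s,|q-m|)$. On $E_N'$, at least $c_0N$ subjects are of one of these two kinds. Indeed, if fewer than $c_0N$ members of class $j$ lie outside the interval, then the first and last blocks both meet it, so it contains the middle block. This proves (10).

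Since $\pi(\rho\le R)\le CR^3$, the function $\rho^{-4}$ is $\pi$-integrable. By (10), for large $R$ and $N$,
$$\int_{\rho\ge R}P_\theta(E_N')\,d\pi\le e^{-N}.$$
In particular, the posterior is proper on $E_N'$.

*Upper bound.* For the observed label vector $\ell$, put
$$I(\mathcal B)=\frac{1}{P_*(\tilde L=\ell)}\int P_\theta\{\tilde L=\ell,\ (\theta,\tilde Q,\tilde D)\in\mathcal B\}\,d\pi(\theta).$$
Then $\Pi$ is proportional to $I$. The $P_*$-expectation of $I(\mathcal B_N\cup\{\rho\ge R\})$ over $E_N\cap E_N'$ is $O(e^{-aN})$. By Markov's inequality, this quantity is at most $e^{-9aN/10}$ with probability tending to one.

*Lower bound.* Near $\theta'$,
$$|\log f_{\theta,k}(q)-\log f_{\theta',k}(q)|\le C|\theta-\theta'|(1+q^2),$$
and the same bound holds for the mixtures. By admissibility, we may shrink $U$ to a ball on which $K(\theta,h)<a/4$.

Consider the richer observation $(X_i,L_i)_{i\le N}$, where $X_i=Q_i$ under $P_*$ and $X_i=h^{-1}(Q_i)$ under $P_\theta$. It determines $\tilde L$. Call its densities $p_*$ and $p_\theta$. By (5), with probability tending to one,
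$$\log\frac{p_*}{p_\theta}\le\sum_{L_i\ne3}\log\frac{f_{L_i}}{f^h_{L_i}}(X_i)+\sum_{L_i=3}\log\frac f{f^h}(X_i)+o(N).$$
Under independent verification with probability $g(Q_i)$, each subject's term is integrable with mean $K(\theta,h)$. The threshold model can be coupled to differ from this in $o_P(N)$ subjects, who contribute $o_P(N)$ by uniform integrability. Average over $U$ and apply Jensen's inequality and the law of large numbers. This gives $\int_Up_\theta\,d\pi\ge e^{-aN/3}p_*$ with probability tending to one.

Let $F$ be the set of label vectors with $I(U)<e^{-2aN/5}$. Then
$$P_*(F)\le o(1)+e^{aN/3}\int_UP_\theta(F)\,d\pi\le o(1)+e^{-aN/15}.$$
So $I(U)\ge e^{-2aN/5}$ with probability tending to one. Dividing the upper bound by this proves the lemma. ∎

**Proof of Theorem 2.5.** It suffices to prove consistency for $\psi(\theta)=(\lambda,\lambda_0\lambda_1\lambda_2\mathrm{VUS})$. Fix $\epsilon>0$. The weights $w_i=\mathbf 1\{i>\epsilon N\}/\nu_i$ are bounded. Let $\hat\psi$ have coordinates
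$$\frac1N\sum_iw_i\mathbf 1\{\tilde L_i=k\},\qquad\frac1{N^3}\sum_{i<j<l}w_iw_jw_l\,\mathbf 1\{(\tilde L_i,\tilde L_j,\tilde L_l)=(0,1,2)\}.$$
Under $P_\theta$, its conditional mean given $\tilde D$ is within $\epsilon$ of the unweighted complete-data statistic. That statistic has mean $\psi(\theta)+O(1/N)$.

Apply the bounded differences inequality first to the verification indicators and then to the pairs $(D_i,Q_i)$. For some $a\in(0,1]$,
$$\sup_\theta P_\theta(\|\hat\psi-\psi(\theta)\|_\infty>3\epsilon)=O(e^{-aN}).$$
By (5), $E_N=\{\|\hat\psi-\psi(\theta^*)\|_\infty\le3\epsilon\}$ has $P_*$-probability tending to one. Now use Lemma 2.4 with $\mathcal B_N=\{\|\psi(\theta)-\psi(\theta^*)\|_\infty>6\epsilon\}$, $\theta'=\theta^*$ and $h$ the identity. ∎

**Proof of Theorems 2.6 and 2.7.** Use setting (A) for Theorem 2.6 and (B) for Theorem 2.7. In (B), the true VUS is at least $\Phi(\gamma/\sqrt2)-\bar\Phi(\mu/\sqrt2)$, which exceeds $1-\varepsilon$ for large $\gamma$ and $\mu$.

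Put $\eta=\kappa_1\Delta\sqrt\delta$, where the small constant $\kappa_1$ depends only on $a_1^*$ and $a_2^*$ and is specified in Step 2. Choose $x$, $\mu$ and $p_2$ in the order given in Lemma 2.3, so that $K(\theta^\dagger,h)<\eta^2/4$. We also require $1-g(z_x(1))<\eta^2/8$, which holds for small $p_2$. These choices stay fixed as $N\to\infty$.

*Step 1: states that fit their own parameter.* For a state, put $\hat T_k(q)=N^{-1}\#\{i:\tilde D_i=k,\ \tilde Q_i>q\}$. Let $\mathcal G$ be the set of states with $\rho(\theta)<R$ and
$$\sup_{k,q}\big|\hat T_k(q)^{1/2}-T_{\theta,k}(q)^{1/2}\big|\le2\eta.\tag{11}$$
A binomial proportion $\hat p$ with mean $p$ satisfies $P(|\hat p^{1/2}-p^{1/2}|>\eta)\le2e^{-N\eta^2}$ (Okamoto, 1958). Apply this at $q=-\infty$ and at the $O(1/\eta)$ points where $T_{\theta,k}^{1/2}$ is a multiple of $\eta$. By monotonicity, (11) fails with $P_\theta$-probability $O(e^{-N\eta^2})$, uniformly in $\theta$.

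Let $A$ be the open set of parameters satisfying (6) and $\rho<R$, with the added condition $\mu_2>1$ in (B). In (B) its closure is compact in $\Theta$. For all large $R$, it contains a fixed ball around $\theta^\dagger$. Lemma 2.4 gives, with probability tending to one,
$$\Pi(\mathcal G^{\mathsf c})\le e^{-N\eta^2/2}\,\Pi(A).\tag{12}$$

*Step 2: the barrier.* We show that, with probability tending to one, every state compatible with the data satisfies
$$(\theta,\tilde Q,\tilde D)\in\mathcal G\ \text{ and }\ \zeta/4\le y(\theta)\le4\zeta\quad\Longrightarrow\quad\theta\in A.\tag{13}$$
For $j=1,\dots,8$, let $i_j$ be the number of true standardized scores not exceeding $z_x(j)$. The proportion of subjects with rank above $i_j$ and true class $k$ tends to $T_k(z_x(j))$. With probability tending to one, fewer than $N\eta^2/4$ subjects of rank above $i_1$ are unverified. So for any compatible state in $\mathcal G$, the points $q_j=\tilde Q_{i_j}$ satisfy
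$$\big|T_{\theta,k}(q_j)^{1/2}-T_k(z_x(j))^{1/2}\big|\le3\eta.\tag{14}$$

In what follows, implied constants depend only on $a_1^*$ and $a_2^*$. Take $k=d$ in (14). Since $\delta\le\tau$, we get $T_{\theta,d}(q_j)=\tau e^{-t_j}$ with $t_j=j+O(\kappa_1\Delta)$. Take $k=r$. Since $T_r(z_x(j))\le\delta$, we get
$$T_{\theta,r}(q_j)=T_r(z_x(j))+O(\kappa_1\Delta\delta).$$
On $[0,9]$, the density $\tau e^{-t-\chi_*(t)}$ lies between $\delta/C$ and $\delta$. Therefore
$$\int_{t_j}^{t_{j+1}}e^{-t-\chi(t)}\,dt=\{1+O(\kappa_1\Delta)\}\int_{t_j}^{t_{j+1}}e^{-t-\chi_*(t)}\,dt.$$
By the mean value theorem for integrals, $|\chi-\chi_*|=O(\kappa_1\Delta)$ at some point of $[t_j,t_{j+1}]$. Fix $\kappa_1$ so that this bound is at most $\kappa\Delta$. Taking $j=1,3,5,7$ and applying Lemma 2.2(b) gives (6).

In (B), (14) also gives $T_{\theta,2}(q_1)>1/2$ for large $x$, because $p_1<1/2$. Hence $\mu_2>q_1>y>1$. This proves (13).

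For small $t>0$, every $\theta\in A^t$ has $y(\theta)\in[\zeta/4,4\zeta]$. So (12) and (13) give the first property of a false mode.

*Step 3: the sampler cannot jump the barrier.* We use the standard hitting-time argument for bottlenecks (Jerrum, 1992; Bandeira et al., 2023). The initial law is at most $\Pi/\Pi(A)$. Both steps of the sampler preserve $\Pi$, so the same bound holds after every step. By (12), the $2n+1$ states visited in $n$ iterations all lie in $\mathcal G$, except with probability at most $(2n+1)e^{-N\eta^2/2}$.

Suppose that they do, and that currently $\theta\in A$. The first step of the sampler does not change $y(\theta)$. The second does not change $\tilde D$, so (11) at $q=-\infty$ shows that $\lambda_d^{1/2}$ moves by at most
$$4\eta\le4\kappa_1\Delta\,\lambda_d^{1/2}.$$
Thus $\lambda_d$ changes by a factor between $1/2$ and $2$. Since $\zeta$ is large, the new value of $y$ lies in $[\zeta/4,4\zeta]$. After either step, (13) puts $\theta$ in $A$ again. By induction, the second property holds with $c=\eta^2/5$.

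*Step 4: the mode is false.* On $A$, for large $x$,
$$\lambda_d\le\lambda_d^*\,\bar\Phi(x)/\bar\Phi(2\zeta)\le\lambda_d^*/2.$$
So $\Pi(A)\to0$ by Theorem 2.5. Finally, since $r<d$, the VUS is at most the probability that a class $r$ score lies below a class $d$ score. On $A$ this gives
$$\mathrm{VUS}(\theta)\le\Phi\Big(\frac{a_1}{\sqrt{(1+a_2)(2+a_2)}}\Big)\le\Phi(4b/\zeta),$$
which is at most $1/2+\varepsilon$ for large $x$. ∎
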